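\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,framed,xcolor}
\definecolor{shadecolor}{rgb}{0.88,0.88,0.88}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pop}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\title{Nonlinear Closures of Zero-Sum Replicator Dynamics:\\ A Sharp Rank Bound and a Root System Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

Disc game embedding reduces the replicator equation of a symmetric zero-sum game of rank $\rho$ to $\rho$ time-varying parameters. We ask whether a nonlinear latent space can use fewer. We allow any locally Lipschitz decoder, together with finitely many static labels per type, which may depend arbitrarily on the initial population. For every continuous game on a compact connected trait space, we prove that generic initial populations still require $\rho$ parameters. In particular, such a game has no finite closure if its rank is infinite. For the same games, reaching accuracy $\varepsilon$ with $1\le r<\rho$ bounded parameters and bounded labels requires a Lipschitz constant $\varepsilon^{1-\rho/r+o(1)}$, and this exponent is attained. Discontinuous games behave differently. We classify exact closure for contests, that is, games with finitely many connected classes of agents whose payout jumps only when two agents tie on a scalar score. Some contests of infinite rank have an exact finite closure. After duplicate classes are merged, the nonzero blocks of their jump matrices are precisely the multiples of the Gram matrices of simple roots of types $A_n,B_n,C_n,D_n,E_6,E_7,E_8,F_4,G_2$.

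\section{Introduction}

\subsection{Closure in Evolutionary Game Theory}

A population on a continuous trait space has infinitely many degrees of freedom. A closure replaces them with finitely many. The standard closure for selection dynamics is an exponential tilt. When fitness is a combination of finitely many fixed functions of the traits, only the coefficients need to be tracked. Karev \cite{karev} develops this reduction for general selection systems.

Lechon-Alonso et al.\ \cite{disc} show that, for symmetric zero-sum games, the natural functions to use are the disc game coordinates of \cite{balduzzi}. The resulting closure has one parameter per unit of rank. Their Corollary 4.2 asserts that exact finite-dimensional closure is possible if and only if the rank is finite. The argument supporting it, their Theorem 4, treats parameterizations in which the log-density is \emph{affine} in the parameters.

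Exact reductions need not be affine. Watanabe and Strogatz \cite{ws} reduce any number of identical, sinusoidally coupled oscillators to three variables, which act nonlinearly on a static label carried by each oscillator. Learned latent spaces also decode nonlinearly. This leaves a question: \textit{is rank a property of the dynamic, or only of affine descriptions of it?}

\subsection{Game Formalism}

Let $\Omega$ be a compact metric space with a Borel probability measure $\nu$ of full support. A game is a bounded Borel function with $f(x,z)=-f(z,x)$. Its rank is the dimension of the span of its \emph{sections} $f(x,\cdot)$. Let $\Pop\subset C(\Omega)$ be the open cone of strictly positive densities. As in \cite{disc}, densities need not be normalized, since rescaling a population only rescales time.

Write the solution of the replicator equation started at $\pi\in\Pop$ as $\pi_t=\pi e^{u(t,\cdot)}$. The log-growth $u=u_\pi$ satisfies
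\begin{equation}\label{rep}
\partial_t u(t,x)=\int f(x,z)\,e^{u(t,z)}\pi(z)\,d\nu(z),\qquad u(0,x)=0.
\end{equation}
This is an analytic ODE in the Banach space of bounded Borel functions. Skew-symmetry conserves $P=\int\pi_t\,d\nu$, so $|\partial_tu|\le P\|f\|_\infty$. Hence $u$ exists for all time and is real-analytic in $(t,\pi)$.

A definition of closure must fix something before the initial population is revealed. Otherwise every orbit is a one-parameter family, with time as the parameter. We fix only the decoder.

\begin{snugshade}
\noindent\textbf{Definition: [Nonlinear Closure]} A \textbf{decoder} of size $(r,s)$ is a family $(\Phi_x)_{x\in\Omega}$ of locally Lipschitz real functions, each defined on an open subset of $\R^r\times\R^s$. It \textbf{closes} $\pi\in\Pop$ if there are $T>0$, \textbf{parameters} $\theta:[0,T]\to\R^r$, and \textbf{labels} $\zeta:\Omega\to\R^s$ such that
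\[
u_\pi(t,x)=\Phi_x(\theta(t),\zeta(x))\quad\text{for all }t\in[0,T]\text{ and all }x\in\Omega.
\]
\end{snugshade}

The horizon, parameters and labels may depend on $\pi$ in any way. No regularity in $x$ or $t$ is assumed, and $\theta$ need not solve a differential equation. For a game of finite rank $\rho$, the disc game embedding writes $f(x,z)=y(x)^{\intercal}Uy(z)$ with $y(x)\in\R^\rho$ and $U$ skew-symmetric. Then \eqref{rep} gives the closure of \cite{disc}, which has size $(\rho,0)$:
\begin{equation}\label{affine}
u(t,x)=\vartheta(t)\cdot y(x),\qquad \vartheta'=U\int y\,\pi_t\,d\nu,\qquad\vartheta(0)=0.
\end{equation}

\subsection{Objectives}

We first show that \eqref{affine} cannot be improved when $f$ is continuous and $\Omega$ is connected (Theorem 1), and find the cost of approximating it with fewer parameters (Theorem 2). Counting sampled values to exclude a representation is a classical idea in the theory of superpositions \cite{vh}, and entropy bounds for Lipschitz decoders appear in \cite{cdpw}. The new ingredient is a lower bound on the dimension generated by the nonlinear equation \eqref{rep}. It holds for every such game, with no smoothness or genericity assumption on $f$.

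We then classify closure for contests (Theorem 3), a family that includes duels and all-pay auctions. The exceptional contests turn out to be two-dimensional Toda systems. Their explicit integration is due to Leznov and Saveliev \cite{ls,leznov}, and links between Toda and Lotka--Volterra equations are well known (e.g.\ \cite{gs}). The closest precedent for the classification is the characterization of Cartan matrices by Shabat and Yamilov \cite{sy}, which uses the characteristic Lie algebra of an exponential system; see \cite{mill} for an account. We start from a different hypothesis, the existence of a decoder. We show that it forces the exponential form, and we allow singular matrices. Our proof does not use their theorem.

\section{Counting Degrees of Freedom}

\subsection{Samples and Taylor Coefficients}

Fix a list $X=(x_1,\dots,x_n)$ of observed types and an integer $m\geq1$. Define the sampling map on $\Pop\times(0,\infty)^m$ by
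\[
S(\pi,t_1,\dots,t_m)=\big(u_\pi(t_i,x_j)\big)_{i,j}\in\R^{m\times n}.
\]
Let $K(X,m)$ be the largest rank of its derivative. The map is analytic on a connected domain, so this rank is attained on a dense open set.

\begin{snugshade}
\noindent\textbf{Lemma 1: [Counting]} If a decoder of size $(r,s)$ closes a non-meagre subset of $\Pop$, then $K(X,m)\le rm+sn$ for all $X$ and $m$.
\end{snugshade}

\noindent\textbf{Proof:} The matrices $(\Phi_{x_j}(\theta_i,\zeta_j))_{i,j}$ form a locally Lipschitz image $\mathcal Z$ of an open subset of $\R^{rm+sn}$. So $\mathcal Z$ is a countable union of compact sets of Hausdorff dimension at most $rm+sn$.

Suppose $K>rm+sn$. Every nonempty open set in the domain of $S$ contains a $K$-dimensional disc that $S$ embeds. The preimage of each of these compact sets is therefore closed with empty interior, and $S^{-1}(\mathcal Z)$ is meagre. By the Kuratowski--Ulam theorem, for each $T>0$ there is $t\in(0,T)^m$ such that $\{\pi:S(\pi,t)\in\mathcal Z\}$ is meagre. This set contains every population closed up to time $T$. Taking $T=1,1/2,1/3,\dots$ gives a contradiction. $\square$

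Equation \eqref{rep} determines a formal power series in $t$ when $\pi\,d\nu$ is replaced by any finite signed measure. Each coefficient is a polynomial in the measure. Call the coefficients of $t,\dots,t^m$ the \emph{$m$-jet} of a series. Let $J$ send a measure to the $m$-jets of $u(\cdot,x_1),\dots,u(\cdot,x_n)$. Let $\kappa(X,m)$ be the largest rank of the derivative of $J$ on the space $C(\Omega)$ of \emph{signed} densities.

\begin{snugshade}
\noindent\textbf{Lemma 2: [Signed Populations Suffice]} $K(X,m)\ge\kappa(X,m)$. If the sections $f(x_j,\cdot)$ contain the constant function $1$ in their span, then $K(X,m)\ge\kappa(X,m)+m-1$.
\end{snugshade}

\noindent\textbf{Proof:} Minors of the derivative of $J$ are polynomials, so the rank $\kappa$ is attained at some $\pi$ in the open set $\Pop$. Set $t_i=i\delta$. Since $u(0,x)=0$, the divided differences at $0,t_1,\dots,t_m$ are linear functions of $S$. As $\delta\to0$, their derivatives in $\pi$ converge to the derivative of $J$. So $D_\pi S$ has rank at least $\kappa$ for small $\delta$.

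If $\sum_jc_jf(x_j,\cdot)=1$, then $\sum_jc_jS_{ij}=Pt_i$. Variations of $\pi$ that preserve $P$ fix these $m$ sums and contribute rank at least $\kappa-1$. Variations of the times move the sums independently and contribute $m$ more. $\square$

\subsection{Rare Mutants}

The next two lemmas apply to continuous games and to the following family.

\begin{snugshade}
\noindent\textbf{Definition: [Contest]} Let $\Omega=\Xi\times[0,1]$, where $\Xi$ is a compact metric space with finitely many connected components $\Xi_1,\dots,\Xi_k$. Let $\nu$ be the product of a full-support probability measure and Lebesgue measure. The last coordinate $\sigma(x)$ is the \textbf{score}, and $\Omega_i=\Xi_i\times[0,1]$ is the $i$th \textbf{class}. A \textbf{contest} is a game
\[
f(x,z)=f_0(x,z)+c(x,z)\sign(\sigma(x)-\sigma(z)),
\]
where $f_0$ is continuous and skew-symmetric, and $c$ is continuous and symmetric.
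\end{snugshade}

Payouts at tied scores do not affect \eqref{rep}, so we identify contests that differ only there. In a contest, call $X$ \emph{admissible} if its scores are distinct and less than $1$, and let $\Omega'$ be the set of types whose scores differ from those in $X$. For a continuous game, every $X$ is admissible and $\Omega'=\Omega$.

Let $V$ be the span of the functions $w_j=f(x_j,\cdot)$ on $\Omega'$. Let $R_q$ be the span of all products of at most $q$ elements of $V$. Thus $R_0$ consists of the constants. Set $R_{-1}=0$.

\begin{snugshade}
\noindent\textbf{Lemma 3: [Mutant Responses]} Let $f$ be continuous or a contest, and let $X$ be admissible. For each $\ell\in V$ there are functions $b_q\in\ell^q/q!+R_{q-1}$ such that
\[
\kappa(X,m)\ge\dim\spn\{wb_q:w\in V,\ 0\le q<m\}.
\]
If $\ell=f(\cdot,x_1)$, one may take $b_q=\ell^q/q!$.
\end{snugshade}

\noindent\textbf{Proof:} Write $\ell=-\sum_ap_aw_a$, and take the resident population $\mu=\sum_ap_a\delta_{x_a}$. By skew-symmetry,
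\[
u_\mu(t,z)=-\sum_ap_aw_a(z)\int_0^te^{u_\mu(t',x_a)}\,dt'.
\]
Every coefficient of this series lies in $V$, and the first is $\ell$. Define $b_q$ by $e^{u_\mu(t,z)}=\sum_qb_q(z)t^q$. Then $b_q\in\ell^q/q!+R_{q-1}$. If $\mu=\delta_{x_1}$, then $u_\mu=t\ell$.

Let $H_j(t)$ be the derivative of $u_{\mu+\epsilon\delta_z}(t,x_j)$ at $\epsilon=0$. Differentiating \eqref{rep} gives
\[
H_j'-\sum_af(x_j,x_a)\,p_a\,e^{u_\mu(t,x_a)}H_a=w_j(z)\sum_qb_q(z)t^q.
\]
So a linear map that does not depend on $z$ sends the $m$-jet of $H$ to the vector $(w_j(z)b_q(z))_{j\le n,\,q<m}$. Let $D$ be the dimension in the statement. Choose $z_1,\dots,z_D\in\Omega'$ for which these vectors are independent. Then $(\epsilon_1,\dots,\epsilon_D)\mapsto J(\mu+\sum_l\epsilon_l\delta_{z_l})$ has rank $D$ at zero.

Now replace each atom by a narrow continuous bump. If $f$ is continuous, each entry of $J$ is the integral of a continuous kernel against a power of the measure, so it converges as the bumps shrink. The entries are polynomials of bounded degree in the weights, so their derivatives converge too. Hence $\kappa\ge D$. Appendix \ref{app:bumps} carries out this last step for contests. $\square$

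\begin{snugshade}
\noindent\textbf{Lemma 4: [Dimension Modulo Step Functions]} In the setting of Lemma 3, let $V_0\subseteq V$ be the subspace of functions taking finitely many values on $\Omega'$. Then $\kappa(X,m)\ge m\dim(V/V_0)$.
\end{snugshade}

\noindent\textbf{Proof:} We first find $\ell\in V$ such that
\begin{equation}\label{regular}
w\in V\ \text{ and }\ w\ell^q\in R_q\text{ for some }q\geq0\quad\Longrightarrow\quad w\in V_0.
\end{equation}
The graded ring $\mathcal A=\bigoplus_qR_q/R_{q-1}$ is generated by its finite-dimensional piece $\mathcal A_1$, so it is Noetherian. Let $\mathcal N$ be the ideal of elements annihilated by some $\mathcal A_d$. If $a\mathcal A_1\subseteq\mathcal N$, then $a\in\mathcal N$. So none of the finitely many associated primes of $\mathcal A/\mathcal N$ contains $\mathcal A_1$. A real vector space is not a finite union of proper subspaces, so we can choose $\ell\in V$ whose class $\bar\ell\in\mathcal A_1$ avoids all of them. Multiplication by $\bar\ell$ is then injective on $\mathcal A/\mathcal N$.

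If $w\ell^q\in R_q$, then $\bar w\bar\ell^q=0$, so $\bar w\in\mathcal N$. This means $wR_d\subseteq R_d$ for some $d$. Since $1\in R_d$, all powers of $w$ lie in the finite-dimensional space $R_d$. Thus $w$ satisfies a nonzero polynomial equation, and so takes finitely many values. This proves \eqref{regular}.

Apply Lemma 3 with this $\ell$. Let $V_1$ be a complement of $V_0$ in $V$. Suppose $\sum_{q\le Q}v_qb_q=0$ with $v_q\in V_1$ and $v_Q\ne0$. Then $v_Q\ell^Q\in R_Q$, contradicting \eqref{regular}. So the span in Lemma 3 has dimension at least $m\dim V_1$. $\square$

\section{Closure for Continuous Games}

\subsection{Exact Closure}

\begin{snugshade}
\noindent\textbf{Theorem 1: [Rank Is the Minimal Number of Parameters]} Let $\Omega$ be connected, and let $f$ be continuous with rank $\rho\le\infty$. If $r<\rho$, then for every $s$, every decoder of size $(r,s)$ closes only a meagre subset of $\Pop$.
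\end{snugshade}

\noindent\textbf{Proof:} For finite $n\le\rho$, choose $X$ with $n$ independent sections. A continuous function with finitely many values on a connected space is constant. If $1\notin V$, Lemma 4 gives $\kappa\ge nm$. If $1\in V$, it gives $\kappa\ge(n-1)m$. In either case, Lemma 2 yields
\begin{equation}\label{key}
K(X,m)\ge nm-1.
\end{equation}
Take $n=r+1$. For large $m$ we have $nm-1>rm+sn$, and Lemma 1 applies. $\square$

The bound is attained by \eqref{affine}. Since a countable union of meagre sets is meagre, it also constrains decoders chosen after the trajectory is seen.

\begin{snugshade}
\noindent\textbf{Corollary 1.1: [Single Trajectories]} Under the assumptions of Theorem 1, fix a countable collection of decoders, each with fewer than $\rho$ parameters. Outside a meagre subset of $\Pop$, no population is closed by any of them.
\end{snugshade}

\noindent\textbf{Remark:} The collection may contain every finite feed-forward network architecture with a given locally Lipschitz activation, since the weights can be stored in the labels. Supplying the decoder with a clock, or with a normalizing constant, saves at most one parameter each, since either can be appended to $\theta$. Connectedness cannot be dropped. In a finite game, the labels can store the whole initial state, and time is the only parameter needed. $\square$

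\subsection{Approximate Closure}

A decoder with too few parameters can approximate the dynamic by folding its parameter space. We now measure how sharply it must fold. Fix a nonempty bounded open set $\mathcal O\subset\Pop$, a horizon $T>0$, and a size $(r,s)$. Let $\Lambda(\varepsilon)$ be the infimum of all $L\ge1$ with the following property. There are $L$-Lipschitz functions $\Phi_x$ on $[0,1]^r\times[0,1]^s$ such that every $\pi\in\mathcal O$ admits parameters and labels in these cubes with
\[
|u_\pi(t,x)-\Phi_x(\theta(t),\zeta(x))|\le\varepsilon\quad\text{on }[0,T]\times\Omega.
\]

\begin{snugshade}
\noindent\textbf{Theorem 2: [The Cost of Missing Parameters]} Let $\Omega$ be connected, let $f$ be continuous with rank $\rho\le\infty$, and let $1\le r<\rho$. For every $s$, $\mathcal O$ and $T$,
\[
\lim_{\varepsilon\to0}\frac{\log\Lambda(\varepsilon)}{\log(1/\varepsilon)}=\frac\rho r-1.
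\]
\end{snugshade}

\noindent\textbf{Proof:} Use maximum norms. For the lower bound, fix a finite $n\le\rho$ and take $X$ as in \eqref{key}. The set $S(\mathcal O\times(0,T)^m)$ contains an embedded disc of dimension $nm-1$. So it contains at least $c_1\varepsilon^{-(nm-1)}$ points at mutual distance greater than $3\varepsilon$. Each is within $\varepsilon$ of a decoded matrix. The decoded matrices are covered by $(c_2L/\varepsilon)^{rm+sn}$ sets of diameter at most $\varepsilon$. Here $c_1,c_2>0$ do not depend on $\varepsilon$ or $L$. Comparing the two counts shows that the lower limit is at least $(nm-1)/(rm+sn)-1$. Let $m\to\infty$, and then take the supremum over $n$.

For the upper bound, let $\rho<\infty$. In \eqref{affine}, $y$ is bounded and $\vartheta(t)$ stays in a fixed cube $Q\subset\R^\rho$. So it suffices to find a Lipschitz map $[0,1]^r\to\R^\rho$ whose image is $O(\varepsilon)$-dense in $Q$.

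Fix an integer $b\ge2$. Repeatedly divide $Q$ into $b^{r\rho}$ subcubes of side ratio $b^{-r}$. In $[0,1]^r$, repeatedly select $b^{r\rho}$ subcubes of side ratio $(2b^\rho)^{-1}$, with gaps at least as wide as their sides. The same words index the cubes of depth $l$ in both constructions. Map centers to corresponding centers. If two words first differ at position $j$, the source centers are at least $(2b^\rho)^{-j}$ apart and their images are $O(b^{-rj})$ apart. The Lipschitz constant is thus $O((2b^{\rho-r})^l)$, and coordinatewise McShane extension preserves it. The image is $O(b^{-rl})$-dense in $Q$. So the upper limit is at most $(\rho-r+\log_b2)/r$. Let $b\to\infty$. $\square$

\section{Closure for Contests}

\subsection{A Special Case}

Lemma 4 does not count step functions. This gap is real. Let $\Omega=[0,1]$ and $f(x,z)=\sign(x-z)$, a game of infinite rank. For a probability density, the cumulative distribution $\Pi_t$ obeys $\partial_t\Pi_t=\Pi_t(\Pi_t-1)$, the familiar logistic law of tournament selection (cf.\ \cite{gd}). Therefore
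\[
\pi_t(x)=\frac{e^{-t}\,\pi(x)}{\big(1-(1-e^{-t})\Pi_0(x)\big)^2}.
\]
One parameter suffices, with each type labeled by its initial quantile. So, once nonlinear decoders are allowed, finite rank is no longer necessary for closure. We now find every contest that behaves this way.

\subsection{Classification}

Consider three conditions on a contest.
\begin{enumerate}
\item[C1.] There are a constant symmetric $k\times k$ matrix $C$ and a continuous game $g$ of finite rank such that
\[
f(x,z)=g(x,z)+C_{ij}\sign(\sigma(x)-\sigma(z))\quad\text{for }x\in\Omega_i,\ z\in\Omega_j.
\]
Call class $j$ \emph{active} if the $j$th column of $C$ is nonzero.
\item[C2.] Every section of $g$ is constant on each active class.

Call two active classes \emph{twins} if they have the same column of $C$ and the same payouts under $g$. Let $I$ contain one representative from each set of twins.
\item[C3.] Each indecomposable block of $(C_{ij})_{i,j\in I}$ is a nonzero real multiple of the Gram matrix of the simple roots of a root system of type $A_n$, $B_n$, $C_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$ or $G_2$.
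\end{enumerate}

\begin{snugshade}
\noindent\textbf{Theorem 3: [Root Systems Classify Closure]} For a contest, the following are equivalent.
\begin{enumerate}
\item[(a)] Some decoder closes a non-meagre subset of $\Pop$.
\item[(b)] One decoder closes every $\pi\in\Pop$, for all $t\ge0$.
\item[(c)] Conditions C1, C2 and C3 hold.
\end{enumerate}
In that case there is an explicit analytic decoder of size $(\rank g+N,\,2N)$, where $N$ is the total number of positive roots. For each $\pi$, its parameters solve an autonomous ODE.
\end{snugshade}

\noindent\textbf{Proof Outline:} Baire's theorem gives (b)$\Rightarrow$(a). Section \ref{sec:construct} proves (c)$\Rightarrow$(b). For (a)$\Rightarrow$(c), rare mutants force C1 and C2. Signed populations whose effects cancel then bound the dimension of an orbit of certain explicit flows. This bound forces the integrality and definiteness conditions in C3. Appendix \ref{app:nec} gives the full argument. $\square$

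If $C\ne0$, the contest has infinite rank, since sections that jump at different scores are independent. Three examples show how rigid the classification is.
\begin{enumerate}
\item \textbf{One class.} If $\Xi$ is connected and $C\ne0$, then C2 and skew-symmetry force $g=0$. So the multiples of $\sign(\sigma(x)-\sigma(z))$ are the only one-class contests with a jump that have a closure. The all-pay auction $\sign(x-z)-\beta(x-z)$ has none for any cost $\beta\ne0$. Neither does the silent duel $x-z-xz\sign(x-z)$.
\item \textbf{Two classes.} Let $g=0$ and $C=\left(\begin{smallmatrix}2&\beta\\ \beta&2\end{smallmatrix}\right)$. A closure exists exactly when $\beta\in\{0,2,-1\}$. The first two values give independent classes and twins. The third is $A_2$: the higher score wins a stake of two within a class, and the lower score wins a stake of one between classes. This game has both advantage cycles and infinite rank.
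\item \textbf{Circular rock-paper-scissors.} Cutting the circle into two half-circles turns $\sign\sin(x-z)$ into the previous example with $\beta=-2$, up to scale. This contest has no closure, although $\sin(x-z)$ is a single disc game.
\end{enumerate}

\subsection{Constructing the Latent Space}\label{sec:construct}

Assume C1--C3. If $I$ is empty, use \eqref{affine}. Otherwise set $a_{ij}=2C_{ij}/C_{ii}$ for $i,j\in I$. This is the Cartan matrix of a split real semisimple Lie algebra, with Chevalley generators $E_i^\pm,H_i$ satisfying $[H_i,E_j^+]=a_{ij}E_j^+$. Let $G_\pm$ be the unipotent subgroups generated by the $E_i^\pm$. Exponential coordinates identify each with $\R^N$.

Let $\Delta_i(\gamma)$ be the matrix coefficient of $\gamma$ from the highest weight vector to itself in the $i$th fundamental representation. It is polynomial on $G_+G_-$ and equals $1$ on $G_+$ and on $G_-$. For $j\ne i$, we have $\Delta_i(E_j^+\gamma)=\Delta_i(\gamma E_j^-)=0$. We also use the generalized Jacobi identity \cite[Theorem 1.17, with both Weyl group elements trivial]{fz}:
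\begin{equation}\label{jacobi}
\Delta_i(\gamma)\Delta_i(E_i^+\gamma E_i^-)-\Delta_i(E_i^+\gamma)\Delta_i(\gamma E_i^-)=\prod_{j\ne i}\Delta_j(\gamma)^{-a_{ji}}.
\end{equation}

\noindent\textbf{Proof of (c)$\Rightarrow$(b):} Fix $\pi\in\Pop$. For $i\in I$, let $p_i(\sigma)$ be the initial density of scores in class $i$ and its twins combined. By C2, $u$ has a common value $v_i(t,\sigma)$ on these classes at score $\sigma$. Put $\eta_i(t)=v_i(t,0)$ and $M_i(t,\sigma)=\int_0^t\int_0^\sigma p_ie^{v_i}$. Let $y$ be a disc game embedding of $g$, and define $\vartheta$ by the differential equation in \eqref{affine}. For $x$ in any class $\Omega_i$, integrating \eqref{rep} gives
\begin{equation}\label{split}
u(t,x)=\vartheta(t)\cdot y(x)+\sum_{j\in I}C_{ij}\big[2M_j(t,\sigma(x))-M_j(t,1)\big].
\end{equation}
Consequently $M$ solves the Toda system
\begin{equation}\label{toda}
\partial_t\partial_\sigma M_i=p_i(\sigma)e^{\eta_i(t)}\exp\Big(2\sum_{j\in I}C_{ij}M_j\Big),\qquad M_i(0,\sigma)=M_i(t,0)=0.
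\end{equation}

Following \cite{ls}, define $\Theta(t)\in G_+$ and $Z(\sigma)\in G_-$, both starting at the identity, by
\begin{equation}\label{group}
\Theta'=\Big(\sum_{i\in I}e^{\eta_i}E_i^+\Big)\Theta,\qquad Z'=-Z\sum_{i\in I}C_{ii}\,p_i\,E_i^-.
\end{equation}
Let $\tau_i=\Delta_i(\Theta(t)Z(\sigma))$. Then $\tau_i=1$ when $t=0$ or $\sigma=0$. While all $\tau_j$ are positive, \eqref{jacobi} gives
\[
\partial_t\partial_\sigma\log\tau_i=-C_{ii}\,p_i\,e^{\eta_i}\prod_{j\in I}\tau_j^{-a_{ji}}.
\]
Since $a_{ji}C_{jj}=2C_{ij}$, the functions $-C_{ii}^{-1}\log\tau_i$ also solve \eqref{toda}. That problem has a unique solution, by Gr\"onwall's inequality in $t$ with the supremum norm in $\sigma$. So $\tau_i=e^{-C_{ii}M_i}$ up to the first time that some $\tau_j$ vanishes. Because $M$ is bounded on bounded time intervals, there is no such time. Substituting into \eqref{split}, we obtain
\begin{equation}\label{decoder}
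u(t,x)=\vartheta(t)\cdot y(x)-\sum_{j\in I}\frac{C_{ij}}{C_{jj}}\log\frac{\Delta_j\big(\Theta(t)Z(\sigma(x))\big)^2}{\Delta_j\big(\Theta(t)Z(1)\big)}\qquad(x\in\Omega_i).
\end{equation}
This is a decoder with parameters $\theta=(\vartheta,\Theta)$ and labels $\zeta(x)=(Z(\sigma(x)),Z(1))$. For fixed $\pi$, it expresses $\pi_t$ and $\eta$ in terms of $\theta$. The equations for $\vartheta$ and $\Theta$ therefore form an autonomous system. $\square$

\section{Conclusions}

For continuous games on compact connected trait spaces, the disc game closure uses the fewest possible parameters, even among nonlinear closures. Among contests it extends in just one way, by adjoining the unipotent group of a finite root system. Our exact lower bounds concern generic initial populations, so special populations may have smaller closures. We have not classified discontinuous games outside the family of contests, such as those decided by several scores at once.

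\section{Appendix}

\subsection{Proof of Lemma 3 for Contests}\label{app:bumps}

The functions $w_jb_q$ are continuous on $\Omega'$, so we may choose the mutants $z_l$ with distinct scores. List them after the residents as $x_{n+1},\dots,x_{n+D}$. Write $p_a$ for all the weights, and $v_a(t)$ for the log-growth of $x_a$ in this atomic population.

Replace $\delta_{x_a}$ by a continuous probability density $B_a$ whose support shrinks to $x_a$. For $a\le n$, place the support strictly above $x_a$ in score. Let $u$ be the resulting series, and put $Y_a=\int e^uB_a\,d\nu$. Then
\[
Y_a'=\sum_bp_b\iint f(x,z)\,e^{u(t,x)}e^{u(t,z)}B_a(x)B_b(z)\,d\nu(x)\,d\nu(z).
\]
The term $b=a$ vanishes by skew-symmetry. In every other term, $f(x,z)\to f(x_a,x_b)$ uniformly on the supports. Each Taylor coefficient of $u$ stays uniformly bounded as the supports shrink. Induction on the order therefore gives $Y_a\to e^{v_a}$ coefficientwise.

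An observed type $x_a$ receives limiting payout $-c(x_a,x_a)$ against its own bump. Hence
\[
u(t,x_a)\longrightarrow v_a(t)-c(x_a,x_a)\,p_a\int_0^te^{v_a}\qquad(a\le n).
\]
For fixed resident weights, the right side changes each Taylor coefficient of $v_a$ by a polynomial in the earlier coefficients. This change has an invertible derivative, so the limit still has rank $D$ in the mutant weights. As in the continuous case, the derivatives converge, and $\kappa\ge D$. $\square$

\subsection{Proof of Necessity in Theorem 3}\label{app:nec}

Suppose that a decoder of size $(r,s)$ closes a non-meagre set. By Lemmas 1 and 2,
\begin{equation}\label{budget}
\kappa(X,m)\le rm+s|X|\quad\text{for all }X\text{ and }m.
\end{equation}
Letting $m\to\infty$ in Lemma 4 gives
\begin{equation}\label{steps}
\dim(V/V_0)\le r\quad\text{for every admissible }X.
\end{equation}

\subsubsection{The Jump Is Constant}

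Suppose that $\xi'\mapsto c((\xi,\sigma),(\xi',\sigma))$ is nonconstant on some $\Xi_j$, for some $\xi$ and $\sigma$. The same then holds at all nearby scores. Choose $r+1$ distinct such scores in $(0,1)$, and observe the types $(\xi,\sigma)$ at those scores. Any nontrivial combination of their sections has, across one of these scores, a jump taking infinitely many values, because $\Xi_j$ is connected. The combination itself then takes infinitely many values, contradicting \eqref{steps}. By symmetry of $c$, it follows that $c(x,z)=C_{ij}(\sigma)$ whenever $x\in\Omega_i$ and $z\in\Omega_j$ tie at $\sigma$. Here $C(\sigma)$ is continuous and symmetric.

Define
\[
g(x,z)=f_0(x,z)+\big[c(x,z)-C_{ij}(\sigma(x))\big]\sign(\sigma(x)-\sigma(z)).
\]
The bracket vanishes at ties, so $g$ is continuous. Each section of $g$ differs from the corresponding section of $f$ by a function with finitely many values. A continuous function with finitely many values on the dense set $\Omega'$ is constant on each class. So by \eqref{steps}, the sections of $g$ at any admissible list span at most $r+k$ dimensions. Linear independence survives small perturbations of the list, so $g$ has rank at most $r+k$. The kernel
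\[
g(x,z)+g(z,x)=\big[C_{ij}(\sigma(z))-C_{ij}(\sigma(x))\big]\sign(\sigma(x)-\sigma(z))
\]
therefore has rank at most $2(r+k)$.

Suppose that $C_{ij}$ is nonconstant. For any $n$, first hitting times give increasing scores $\sigma_1,\dots,\sigma_n$ at which its values form a nonconstant arithmetic progression. At these scores, the last kernel is a nonzero multiple of the matrix $(|a-b|)_{a,b\le n}$. Second differences of the rows show that this matrix has rank at least $n-2$, which is a contradiction for large $n$. So $C$ is constant, $g$ is skew-symmetric, and C1 holds.

\subsubsection{The Continuous Part Is Constant on Active Classes}

Suppose that $C_{ij}\ne0$ and that $g(\cdot,x_1)$ is nonconstant on $\Omega_j$. After a perturbation, $\sigma(x_1)<1$. For any $n$, there are scores $0<\sigma_0<\dots<\sigma_n<1$, all different from $\sigma(x_1)$, such that $g(\cdot,x_1)$ is nonconstant on every slab $\Xi_j\times(\sigma_{a-1},\sigma_a)$. Indeed, if it is nonconstant at some fixed score, take all the slabs near that score. Otherwise it is a nonconstant function of the score alone, and we use slightly perturbed first hitting times. Hence $\ell=f(\cdot,x_1)$ takes infinitely many values on each slab, even after the score $\sigma(x_1)$ is removed.

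Let $X$ consist of $x_1$ and one type of class $i$ at each score $\sigma_a$. Define
\[
\chi_a(z)=2C_{il}\,\mathbf 1\{\sigma_{a-1}<\sigma(z)<\sigma_a\}\qquad(z\in\Omega_l).
\]
Modulo sections of $g$, this is the difference of two consecutive observed sections of $f$. The $nm$ functions $\chi_a\ell^q$, with $1\le a\le n$ and $0\le q<m$, are independent. The products $g(x,\cdot)\ell^q$ span at most $m\rank g$ dimensions. By Lemma 3 and \eqref{budget},
\[
(n-\rank g)\,m\le\kappa(X,m)\le rm+s(n+2).
\]
This fails when $n>r+\rank g$ and $m$ is large. So C2 holds.

\subsubsection{Cancelling Populations}

From now on, indices range over $I$, and $C_i$ denotes the column $(C_{ji})_{j\in I}$. Consider tuples $v=(v_i)_{i\in I}$ of formal series in $t$ without constant term. Put $A_i=\int_0^te^{v_i}$. Let $\varphi_i^\lambda$ be the flow of the equations $\partial_\lambda v_j=2C_{ij}A_i$. With $a_{ij}=2C_{ij}/C_{ii}$, it is
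\begin{equation}\label{flow}
(\varphi_i^\lambda v)_j=\begin{cases}v_j-a_{ij}\log(1-\lambda C_{ii}A_i),&C_{ii}\ne0,\\ v_j+2\lambda C_{ij}A_i,&C_{ii}=0.\end{cases}
\end{equation}
To check this, note that the formula sends $A_i$ to $A_i/(1-\lambda C_{ii}A_i)$. These flows act polynomially on $m$-jets.

Let $\pi^0\in C(\Omega)$ vanish for all scores in an interval $W$. By C2, its log-growth has a common value $\eta_i(t)$ on the types of class $i$ with score in $W$. Call such a tuple $\eta$ a \emph{background}. Taking $\pi^0=0$ shows that $0$ is a background.

\begin{snugshade}
\noindent\textbf{Lemma 5: [Bounded Orbit Dimension]} Assume C1, C2 and \eqref{budget}. For every background $\eta$, every sequence $i_1,\dots,i_L$ in $I$, and every $m$, the $m$-jet of
\[
\varphi_{i_L}^{\lambda_L}\cdots\varphi_{i_1}^{\lambda_1}\eta
\]
has rank at most $ks$ as a function of $(\lambda_1,\dots,\lambda_L)$.
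\end{snugshade}

\noindent\textbf{Proof:} Divide $W$ into $n$ intervals. In the lower half of the $a$th interval, place $L$ consecutive continuous bumps. The $l$th bump lies in class $i_l$ and has signed mass $\lambda_l^{(a)}$. In the upper half, place their mirror images with opposite signs. Add these bumps to $\pi^0$, and let $p_i(\sigma)$ be their score density in class $i$.

Starting from $\eta$ at the bottom of $W$, solve
\[
\partial_\sigma v_j=2\sum_iC_{ij}\,p_i(\sigma)\int_0^te^{v_i}.
\]
Each $p_i$ is odd about the midpoint of each interval, so $v$ is even about it. Thus $v$ returns to $\eta$ at the end of each interval, and $\int p_ie^{v_i}\,d\sigma=0$ over each interval.

The added population therefore has zero net mass in each class, to all orders in $t$. By C2 it contributes nothing through $g$, and nothing to types outside $W$. To a type of class $j$ at score $\sigma\in W$, it contributes the payout $2\sum_iC_{ij}\int_{\inf W}^\sigma p_ie^{v_i}$, which equals $\partial_t(v_j-\eta_j)$. By uniqueness of formal solutions of \eqref{rep}, $v_j$ is the log-growth of that type.

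Observe one type from each class in $I$ at each midpoint. The $a$th midpoint displays the composition in the lemma, evaluated at $\lambda^{(a)}$, and does not depend on the other weights. If that composition has rank $D$ somewhere, then \eqref{budget} gives $nD\le rm+skn$. Let $n\to\infty$. $\square$

\subsubsection{Integrality}

Let $i\ne j$ with $C_{ij}\ne0$. We show that $C_{ii}\ne0$ and that $a_{ij}$ is a negative integer.

Let $Q(v)$ be a series whose coefficients are polynomials in those of $v$, and which is invariant under $\varphi_i$. For a background $\eta$, set
\[
\psi_\lambda=\partial_\epsilon\,Q(\varphi_j^\epsilon\varphi_i^\lambda\eta)\big|_{\epsilon=0}.
\]
Apply $Q$ to $\varphi_j^{\epsilon_L}\varphi_i^{\lambda_L-\lambda_{L-1}}\cdots\varphi_j^{\epsilon_1}\varphi_i^{\lambda_1}\eta$. By invariance, the derivative in $\epsilon_l$ at $\epsilon=0$ is $\psi_{\lambda_l}$. Lemma 5 thus gives
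\begin{equation}\label{span}
\dim\spn\{\psi_\lambda:\lambda\in\R\}\le ks.
\end{equation}

By \eqref{flow}, the exponential of the $j$th component of $\varphi_i^\lambda0$ is $Y(\lambda t)$. Here $Y(t)=(1-C_{ii}t)^{-a_{ij}}$ if $C_{ii}\ne0$, and $Y(t)=e^{2C_{ij}t}$ otherwise. The dilates $Y(\lambda t)$ span a finite-dimensional space only if $Y$ is a polynomial, and that is exactly the desired conclusion. There are three cases.

\begin{enumerate}
\item \emph{$C_j$ is not a multiple of $C_i$.} Take $\eta=0$ and $Q(v)=d\cdot v$, where $d\cdot C_i=0$ and $d\cdot C_j=1/2$. Then $\psi_\lambda=\int_0^tY(\lambda t')\,dt'$. By \eqref{span}, $Y$ is a polynomial.

\item \emph{$C_j=\beta C_i$ with $\beta\ne1$.} Since $C_{ij}=\beta C_{ii}$, both $\beta$ and $C_{ii}$ are nonzero. Take Liouville's invariant $Q(v)=v_i''-\frac12(v_i')^2$. Its derivative along any $\varphi_l$ is $2C_{il}(v_l'-v_i')e^{v_l}$, which vanishes for $l=i$. With $\eta=0$, we have $v_j=\beta v_i$ along $\varphi_i^\lambda0$. So $\psi_\lambda=2C_{ij}(1-1/\beta)\,\partial_t[Y(\lambda t)]$, and again $Y$ is a polynomial.

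\item \emph{$C_j=C_i$.} The full columns of $C$ then agree too, since every other row is zero or duplicates a row indexed by $I$. The two classes are not twins, so $g$ gives them different payouts against some type. A narrow bump at that type produces a background with $\eta_j'(0)\ne\eta_i'(0)$. With the same $Q$,
\[
\psi_\lambda=2C_{ii}(\eta_j'-\eta_i')e^{\eta_j}\Big(1-\lambda C_{ii}\int_0^te^{\eta_i}\Big)^{-2}.
\]
The coefficient of $\lambda^q$ has order exactly $q$ in $t$. So the span is infinite-dimensional, contradicting \eqref{span}. This case cannot occur.
\end{enumerate}

\subsubsection{Definiteness}

Fix an indecomposable block of $(C_{ij})_{i,j\in I}$. Its diagonal entries are nonzero. For a block of size one, this holds because the class is active. For a larger block, it was just proved. Since $a_{ij}$ and $a_{ji}$ are negative whenever $C_{ij}\ne0$ and $i\ne j$, the diagonal entries share a sign. Let $\tilde C$ be the block multiplied by that sign. Its diagonal is positive and its other entries are nonpositive. We show that it is positive definite.

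The argument tracks growth exponents through Mozes's numbers game \cite{mozes}, much as polynomial degrees are tracked in \cite{mv}. Start from $v=0$, and apply flows $\varphi_i^\lambda$ from the block with $\lambda C_{ii}<0$. By \eqref{flow}, every $e^{v_j}$ remains a positive analytic function on $[0,\infty)$. Suppose that each $e^{v_j}$ is asymptotic to a positive multiple of $t^{\alpha_j-1}$ as $t\to\infty$. Initially this holds with all $\alpha_j=1$. Call the move $i$ \emph{legal} if $\alpha_i>0$. Then $A_i$ grows like $t^{\alpha_i}$, so the move preserves this form of asymptotics and replaces
\[
\alpha_j\longmapsto\alpha_j-a_{ij}\alpha_i.
\]
The new exponents do not depend on $\lambda$, and $\alpha_i$ changes sign. After any sequence of legal moves, $\alpha=\mathbf 1-\tilde Cd$ for some vector $d\ge0$.

Suppose that there is an infinite legal sequence $i_1,i_2,\dots$. Put $\Gamma_L(\lambda)=\varphi_{i_L}^{\lambda_L}\cdots\varphi_{i_1}^{\lambda_1}0$. Let $D_L$ be the largest rank of any jet of $\Gamma_L$ at any point. These numbers are nondecreasing, and they are bounded by Lemma 5. So $D_{L+1}=D_L=D$ for some $L$. Jets are polynomial in $\lambda$, so some $m_0$-jet of $\Gamma_L$ has rank $D$ at a point $\lambda^0$ whose entries have the required signs.

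Near $(\lambda^0,0)$, the $m_0$-jet of $\Gamma_{L+1}$ has constant rank $D$, and so does its restriction to $\lambda_{L+1}=0$. Its level set through that point is therefore a manifold transverse to this hyperplane. The level set contains a smooth path from $(\lambda^0,0)$ to a nearby point $\lambda^1$ whose entries all have the required signs. Every higher jet has rank at most $D$ and determines the $m_0$-jet, so its derivative has the same kernel. Hence all jets are constant along the path. By analyticity, $\Gamma_{L+1}(\lambda^1)=\Gamma_L(\lambda^0)$ on $[0,\infty)$. But these two tuples have different exponents $\alpha_{i_{L+1}}$, a contradiction.

So some legal sequence ends with all $\alpha_j\le0$. That is, $\tilde Cd\ge\mathbf 1$ for some $d\ge0$. The signs of the entries of $\tilde C$ force $d>0$. The symmetric matrix $(d_i\tilde C_{ij}d_j)$ has nonpositive off-diagonal entries and positive row sums. It is strictly diagonally dominant, so $\tilde C$ is positive definite.

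Finally, consider an indecomposable positive definite symmetric matrix for which $2\tilde C_{ij}/\tilde C_{ii}$ is a nonpositive integer whenever $i\ne j$. By the Cartan--Killing classification \cite[Chapter 4]{kac}, it is a positive multiple of the Gram matrix of the simple roots of one of the systems listed in C3. This completes the proof of Theorem 3. $\square$

\end{document}
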